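# The optimal rate exponent for partly smooth convex–concave equilibrium problems in subspaces of $L_p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $2\le p<\infty$ and $0<\nu\le1$. We study convex–concave saddle problems on bounded convex subsets of subspaces of $L_p$. The coupling has a $\nu$-Hölder gradient in the minimizing variable, and it stays convex–concave when that variable ranges over a neighbourhood of its feasible set. For deterministic methods that make $N$ gradient or one-variable proximal calls at feasible points, the best worst-case duality gap is $N^{-\alpha}$, up to at most a factor $\log N$, where
$$\alpha=\max\Big\{\frac{1+\nu}{p},\ \frac{\nu}{2}+\frac{1+\nu}{2p}\Big\}.$$
Thus the rate given by uniform convexity is optimal exactly when $\nu\le 1/(p-1)$. For Lipschitz gradients the exponent is $1/2+1/p$ instead of $2/p$. The upper bound yields rates and strong convergence for split equality equilibrium problems with smooth skew-symmetric bifunctions, bounded feasible sets and a Hilbert coupling space.

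**Keywords.** Equilibrium problem; Oracle complexity; $p$-uniformly convex; Saddle point; Split equality.

## 1. Introduction

Given a closed convex set $Z$ in a real Banach space, a bifunction $f$ and a convex function $\varphi$, the *mixed equilibrium problem* (see [1]) asks for $z\in Z$ with
$$f(z,y)+\varphi(y)-\varphi(z)\ge0,\quad\forall y\in Z.\tag{1.1}$$
Its *split equality* version couples two such problems by a linear equation $Ax^1=Bx^2$.

In 2020, Nnakwe [14] treated this problem in 2-uniformly convex spaces. Chidume and Adamu [3] then proposed an algorithm for $p$-uniformly convex spaces, in order to reach $L_p$, $\ell_p$ and $W^m_p(\Omega)$ for $p>2$. Their algorithm comes without a rate, and it evaluates resolvents, each of which is again an equilibrium problem. This leaves a basic question: what does the passage from $p=2$ to $p>2$ really cost?

Condition (A2) of [3] is stated as the equality $f(x,y)+f(y,x)=0$, in place of the usual inequality. Taken literally, it makes $f$ concave in its first variable. Then (1.1) is a convex–concave saddle problem with coupling $K(x,u)=f(u,x)-\varphi(u)$. Conversely, a saddle problem gives the skew-symmetric bifunction $f((x,u),(x',u'))=K(x',u)-K(x,u')$. We study the question in this form.

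Methods that replace the resolvent by convex programs go back at least to Flåm and Antipin [6]. In 2004, Nemirovski [12] obtained the rate $N^{-(1+\nu)/2}$ for $\nu$-Hölder gradients and a strongly convex distance-generating function. In 2023, Boţ, Csetnek and Sedlmayer [2] obtained the rate $1/N$ in Hilbert spaces when the coupling has a Lipschitz gradient in one variable and is treated by a proximal step in the other. In $L_p$, such arguments give $N^{-(1+\nu)/p}$, and this exponent tends to zero as $p$ grows.

For bilinear box–simplex games, Sherman [16] overcame the lack of strong convexity; see also [10]. Shugart and Altschuler [17] showed that quadratic saddle problems in Euclidean space can be solved faster than the corresponding variational inequalities. Lower bounds are known for Euclidean bilinear problems [15] and for smooth minimization on $\ell_p$ balls [9]. We know of no earlier determination of the rate for the following class, whose proximal model is that of [2].

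**Setting 1.** Let $2\le p<\infty$ and $0<\nu\le1$.

1. $X$ and $Y$ are closed subspaces of real $L_p$ spaces. The sets $C\subset X$ and $M\subset Y$ are closed and convex, contain $0$, and lie in the unit balls. $D$ is the closed ball of radius $2$ in $X$.
2. $\varphi:C\to\mathbb R$ is convex and lower semicontinuous.
3. $K:D\times M\to\mathbb R$ is convex and differentiable in its first variable, and concave and upper semicontinuous in its second.
4. The gradient $G=\nabla_xK$ satisfies, for all $u,u'\in M$,
$$\|G(x,u)-G(x',u)\|\le\|x-x'\|^\nu\quad(x,x'\in D),$$
$$\|G(x,u)-G(x,u')\|\le\|u-u'\|^\nu\quad(x\in C).$$

Other radii and Hölder constants reduce to these by scaling. The error of $(\hat x,\hat u)\in C\times M$ is
$$\operatorname{Gap}(\hat x,\hat u)=\sup_{x\in C,\,u\in M}\big[\varphi(\hat x)+K(\hat x,u)-\varphi(x)-K(x,\hat u)\big].$$

A *method* is deterministic, knows $C$, $M$ and $\varphi$, and learns about $K$ through calls of two kinds.

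- **(a)** It submits $u\in M$ and receives the whole function $K(\cdot,u)$.
- **(b)** It submits $x\in C$ and a continuous strictly convex $h:Y\to\mathbb R$, and receives the maximizer of $K(x,\cdot)-h$ over $M$.

A call of kind (a) supplies any gradient or proximal step in $x$. Let $\mathcal E_N$ be the least worst-case gap attainable with $N$ calls, with the supremum taken over $X,Y,C,M,\varphi$. Put
$$\beta=\Big(\nu-\frac{1+\nu}p\Big)^+,\qquad \alpha=\frac{1+\nu}p+\frac\beta2 .$$
We prove that, for $N\ge2$,
$$c\,N^{-\alpha}(\log N)^{-\beta}\ \le\ \mathcal E_N\ \le\ c_p\,N^{-\alpha},\tag{1.2}$$
where $c>0$ is absolute and $c_p$ depends only on $p$.

**Remark 1.1.** We have $\beta>0$ exactly when $\nu>1/(p-1)$. This threshold is the Hölder exponent of the inverse duality mapping $J_p^{-1}$, which governs the step size in [3].

## 2. Preliminaries

We write $q=p/(p-1)$, $t^+=\max\{t,0\}$ and $t^-=(-t)^+$. The letter $c$ denotes positive absolute constants.

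The spaces allowed in Setting 1 are uniformly convex, hence reflexive, and their class is closed under finite $\ell_p$-sums. It contains $\ell_p$ and $W^m_p(\Omega)$. It also contains every Hilbert space, through the isometric embedding given by Gaussian variables.

We need two classical inequalities. The first follows from Clarkson's inequality and the tangent inequality for $|\cdot|^p$ at $a$, evaluated at $(a+b)/2$. The second is Khintchine's inequality, integrated.

**Lemma 2.1.** *For real $a,b$,*
$$|b|^p-|a|^p-p|a|^{p-2}a(b-a)\ge2\,|(b-a)/2|^p.$$

**Lemma 2.2.** *For $d_1,\dots,d_k\in L_p$ and independent uniform signs $\varepsilon_i$,*
$$\Big(\mathbb E\Big\|\sum\varepsilon_id_i\Big\|^p\Big)^{1/p}\le\sqrt p\,\Big\|\Big(\sum d_i^2\Big)^{1/2}\Big\|.$$

**Definition 2.1.** For a sequence $w_0=0,w_1,w_2,\dots$ in a closed subspace of $L_p$, put $\sigma_{-1}=\sigma_0=0$ and
$$\sigma_t=\frac1{8p}\sum_{s=1}^t(w_s-w_{s-1})^2,\qquad h^w_t(v)=\int\Big(|v|^p+\tfrac14\sigma_{t-1}^{p/2-1}v^2\Big),$$
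with $0^0=1$.

The functions $h^w_t$ are continuous, strictly convex, differentiable and nondecreasing in $t$. Each $h^w_t$ depends only on $w_0,\dots,w_{t-1}$. Weights driven by the movement of the iterates were used by Ene, Nguyen and Vladu [5], and adaptation to Rademacher averages is the theme of [7].

## 3. Main results

### 3.1. The upper bound

We begin with two lemmas.

**Lemma 3.1.** *In Definition 2.1, let $\xi_t=\nabla h^w_t(w_t)$ and $Q^w=\int\sigma_N^{p/2}$. If $\|w\|\le1$, then*
$$\sum_{t=1}^N\langle\xi_t-\xi_{t-1},w-w_t\rangle\le\tfrac54-\tfrac34Q^w.$$

*Proof.* Write $h_t=h_t^w$, $d_t=w_t-w_{t-1}$ and $d_0=0$. By Lemma 2.1,
$$B_t:=h_{t-1}(w_t)-h_{t-1}(w_{t-1})-\langle\xi_{t-1},d_t\rangle\ge\int\Big(2|d_t/2|^p+\tfrac14\sigma_{t-2}^{p/2-1}d_t^2\Big).$$
Since $\xi_0=0$ and $h_{t-1}\le h_t$, the sum in the statement equals
$$\langle\xi_N,w-w_N\rangle+\sum_t\langle\xi_{t-1},d_t\rangle\le h_N(w)-\sum_tB_t.$$

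At points where $\sigma_t\le(1+2/p)\sigma_{t-2}$,
$$\sigma_t^{p/2}-\sigma_{t-1}^{p/2}\le\frac p2\,\sigma_t^{p/2-1}\frac{d_t^2}{8p}\le\tfrac14\sigma_{t-2}^{p/2-1}d_t^2.$$
At all other points, $\sigma_t\le p(\sigma_t-\sigma_{t-2})\le\frac14\max\{d_{t-1}^2,d_t^2\}$, so that $\sigma_t^{p/2}\le|d_{t-1}/2|^p+|d_t/2|^p$. Summing and integrating gives $Q^w\le\sum B_t$. Finally, Young's inequality gives $h_N(w)\le1+\frac14(Q^w+1)$. □

The next lemma says that $G(z,\cdot)$ is nearly affine on the almost best responses to $z$. It uses concavity outside $C$, through the argument of Glaeser's inequality [8].

**Lemma 3.2.** *In Setting 1, let $z\in C$, and let $W$ be $K(z,\cdot)$ plus a continuous linear functional. Suppose that $v_1,\dots,v_k\in M$ satisfy*
$$\frac1k\sum_i\Big(\max_MW-W(v_i)\Big)\le\epsilon.$$
*If $|c_i|\le1$, $\sum c_i=0$ and $s>0$, then*
$$\Big\|\sum c_iG(z,v_i)\Big\|\le k^{1-\nu}\Big\|\sum c_iv_i\Big\|^\nu+k\Big(\frac\epsilon s+2s^\nu\Big).$$

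*Proof.* Put $\theta_i^\pm=(1\pm c_i)/k$, $v^\pm=\sum\theta_i^\pm v_i\in M$ and
$$\Delta^\pm(x)=K(x,v^\pm)-\sum_i\theta_i^\pm K(x,v_i).$$
By concavity, $\Delta^\pm\ge0$ on all of $D$. Also,
$$\Delta^\pm(z)=W(v^\pm)-\sum_i\theta^\pm_iW(v_i),$$
so $\Delta^+(z)+\Delta^-(z)\le2\epsilon$.

For a unit vector $e$ and $s\le1$, we have $z-se\in D$. Hence
$$0\le\Delta^\pm(z-se)\le\Delta^\pm(z)-s\langle\nabla\Delta^\pm(z),e\rangle+2s^{1+\nu}.$$
Thus $\|\nabla\Delta^\pm(z)\|\le\Delta^\pm(z)/s+2s^\nu$. This also holds for $s>1$, because $\|\nabla\Delta^\pm(z)\|\le2^\nu$. The result now follows from $v^+-v^-=\frac2k\sum c_iv_i$ and
$$\frac2k\sum c_iG(z,v_i)=G(z,v^+)-G(z,v^-)-\nabla\Delta^+(z)+\nabla\Delta^-(z).\qquad\square$$

**Setting 2.** Divide $\{1,\dots,N\}$ into epochs $I_k=\{t_{k-1}+1,\dots,t_k\}$, where $0=t_0<\dots<t_T=N$. Put $n_k=|I_k|$, $\gamma_k=n_k/t_k$ and $\lambda=2\Lambda$, with the following choices.

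1. If $\beta=0$, then $T=1$ and $\Lambda=20pN^{1-\alpha}$.
2. If $\beta>0$ (so that $p>2$), then $n_k=k$, $N=T(T+1)/2$ and $\Lambda=\dfrac{400p^3}{p-2}\,T^{2-2\alpha}$.

**Algorithm 3.1.** Start with $x_0=y_0=z_0=0$, $u_0=0$, $\xi_0=0$, $\zeta_0=0$ and $g_{-1}=g_0=G(0,0)$. For $t\in I_k$, compute
$$\begin{cases}
x_t=\operatorname{argmin}_{x\in C}\big\{\varphi(x)+\langle2g_{t-1}-g_{t-2}-\lambda\xi_{t-1},x\rangle+\lambda h^x_t(x)\big\},\\[2pt]
y_t=(1-\gamma_k)z_{k-1}+\gamma_kx_t,\\[2pt]
u_t=\operatorname{argmax}_{u\in M}\big\{\gamma_k^{-1}K(y_t,u)+\lambda\langle\zeta_{t-1}-n_k^{-1}\zeta_{t_{k-1}},u\rangle-\lambda h^u_t(u)\big\},\\[2pt]
g_t=G(y_t,u_t),\quad\xi_t=\nabla h^x_t(x_t),\quad\zeta_t=\nabla h^u_t(u_t).
\end{cases}$$
After epoch $k$, set $z_k=t_k^{-1}\sum_{t\le t_k}x_t$. Return $\hat x=z_T$ and $\hat u=N^{-1}\sum_t u_t$.

Both subproblems have unique solutions, by weak compactness and strict convexity. The vector $g_N$ is needed only in the analysis, so the algorithm makes $2N$ calls. The reflected gradient is taken from [2, 11], and contracted points such as $y_t$ are familiar from [4].

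**Theorem 3.1.** *In Settings 1 and 2, Algorithm 3.1 satisfies*
$$\operatorname{Gap}(\hat x,\hat u)\le6\Lambda/N\le c_pN^{-\alpha}.$$

*Proof.* The proof has four steps. Fix $x\in C$ and $u\in M$, and put $Q=Q^x+Q^u$.

**Step 1.** We estimate the maximizing variable.

Define
$$W_k(u)=t_kK(z_k,u)-\lambda\langle\zeta_{t_k},u\rangle,\qquad P_k=\max_MW_k,$$
$$H_k=P_{k-1}-\frac1{n_k}\sum_{t\in I_k}W_{k-1}(u_t)\ge0,$$
and, for $t\in I_k$,
$$l_t=\gamma_k^{-1}\big[K(y_t,u_t)-(1-\gamma_k)K(z_{k-1},u_t)\big].$$
The optimality of $u_t$ gives, for every $v\in M$,
$$\gamma_k^{-1}\big[K(y_t,v)-K(y_t,u_t)\big]\le\lambda\langle\zeta_t-\zeta_{t-1}+n_k^{-1}\zeta_{t_{k-1}},v-u_t\rangle.$$
Sum this over $I_k$. The mean of the points $y_t$ is $z_k$, and $(1-\gamma_k)/\gamma_k=t_{k-1}/n_k$. By convexity of $K(\cdot,v)$,
$$P_k\le P_{k-1}-H_k+\sum_{t\in I_k}\big[l_t-\lambda\langle\zeta_t-\zeta_{t-1},u_t\rangle\big].$$
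Since $P_0=0$, summing over $k$ gives
$$NK(\hat x,u)\le\sum_tl_t+\lambda\sum_t\langle\zeta_t-\zeta_{t-1},u-u_t\rangle-\sum_kH_k.\tag{3.1}$$

**Step 2.** We estimate the minimizing variable.

For $t\in I_k$, convexity gives
$$K(y_t,u_t)+\gamma_k\langle g_t,x-x_t\rangle\le K\big((1-\gamma_k)z_{k-1}+\gamma_kx,u_t\big)\le(1-\gamma_k)K(z_{k-1},u_t)+\gamma_kK(x,u_t).$$
Hence $l_t\le K(x,u_t)+\langle g_t,x_t-x\rangle$. Put $e_t=g_t-g_{t-1}$, so that $e_0=0$. The optimality of $x_t$ gives
$$\varphi(x_t)-\varphi(x)+\langle g_t,x_t-x\rangle\le\lambda\langle\xi_t-\xi_{t-1},x-x_t\rangle+\langle e_t-e_{t-1},x_t-x\rangle.$$
Sum by parts and use $\langle e_N,x_N-x\rangle\le8$. Together with (3.1) and Lemma 3.1, this yields
$$N\operatorname{Gap}(\hat x,\hat u)\le\lambda\big(\tfrac52-\tfrac34Q\big)+\Theta,\tag{3.2}$$
where
$$\Theta=8+\sum_{t<N}\langle e_t,x_t-x_{t+1}\rangle-\sum_kH_k.$$
It suffices to prove that $\Theta\le\Lambda(1+Q)$.

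For this purpose, let $S_k$ be the larger of
$$\Big\|\Big(\sum_{t\in I_k}(u_t-u_{t-1})^2\Big)^{1/2}\Big\|\quad\text{and}\quad\Big\|\Big(\sum_{t\in I_k,\,t<N}(x_{t+1}-x_t)^2\Big)^{1/2}\Big\|.$$
Since $p\ge2$, we have $\sum_kS_k^p\le(8p)^{p/2}Q$. Moreover, for either family of increments, the $p$-th powers of their norms sum to at most $S_k^p$.

**Step 3.** The case $\beta=0$.

Here $y_t=x_t$, so $\|e_t\|\le\|x_t-x_{t-1}\|^\nu+\|u_t-u_{t-1}\|^\nu$. Hölder's inequality gives
$$\Theta\le8+16pN^{1-\alpha}Q^{(1+\nu)/p}\le\Lambda(1+Q).$$

**Step 4.** The case $\beta>0$.

Fix $k$. For $t\in I_k$, put $e_t'=G(z_{k-1},u_t)-G(z_{k-1},u_{t-1})$. Both $y_t$ and $y_{t-1}$ lie within $4/k$ of $z_{k-1}$, so $\|e_t-e'_t\|\le8k^{-\nu}$. Therefore
$$\sum_{t\in I_k,\,t<N}\langle e_t-e'_t,x_t-x_{t+1}\rangle\le8k^{1/q-\nu}S_k.\tag{3.3}$$
The first index of $I_k$ contributes at most $S_k^{1+\nu}$ to $\sum\langle e'_t,x_t-x_{t+1}\rangle$.

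Let $k\ge2$, and let $\sum'$ run over the remaining indices $t<N$ of $I_k$. Apply Lemma 3.2 to the points $u_t$, $t\in I_k$, with $W=W_{k-1}/t_{k-1}$ and $\epsilon=4H_k/k^2$. A signed sum $\sum'\varepsilon_te'_t$ is a combination of the vectors $G(z_{k-1},u_t)$ whose coefficients lie in $[-2,2]$ and add up to zero. Hence
$$\Big\|{\sum}'\varepsilon_te'_t\Big\|\le2k^{1-\nu}\Big\|{\sum}'\varepsilon_t(u_t-u_{t-1})\Big\|^\nu+\frac{8H_k}{ks}+4ks^\nu.$$
Put $\rho=\sqrt p\,S_k$, which we may assume positive, and take $s=8\rho/k$. By Lemma 2.2 and Hölder's inequality,
$${\sum}'\langle e'_t,x_t-x_{t+1}\rangle=\mathbb E\Big\langle{\sum}'\varepsilon_te'_t,\ {\sum}'\varepsilon_t(x_t-x_{t+1})\Big\rangle\le H_k+34k^{1-\nu}\rho^{1+\nu}.$$

The terms $H_k$ cancel in $\Theta$. With (3.3), we obtain
$$\Theta\le8+35p\,T^{1-\nu}\sum_kS_k^{1+\nu}+8\sum_kk^{1/q-\nu}S_k.$$
We have $\sum_{k\le T}k^{1-q\nu}\le T^{2-q\nu}/(2-q)$ and $2\alpha=\nu+(1+\nu)/p$. Hölder's inequality now gives
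$$\Theta\le8+280p^2\,T^{2-2\alpha}Q^{(1+\nu)/p}+\frac{8\sqrt{8p}}{2-q}\,T^{2-\nu-2/p}Q^{1/p}\le\Lambda(1+Q).$$

In both cases, (3.2) gives $N\operatorname{Gap}\le6\Lambda$. In the second case $T^2/2\le N\le T^2$, which gives the stated rate. □

Taking the largest allowed number of iterations not exceeding half the number of calls, we obtain the upper bound in (1.2).

### 3.2. The lower bound

Given $N\ge2$, put
$$m=N+1,\quad n=\lceil8\sqrt m\rceil,\quad\tau=n^{-2},\quad\eta=n^{-6},\quad R=6m.$$
We consider $a\in[-2m,2m]^m$ and $b\in\mathbb R^{m-1}$, with the conventions $a_j=1$ for $j\le0$, $b_0=1$, and $b_j=0$ for $j\ge m$.

Call a sequence *admissible* if it is uniformly within $\eta$ of a nonincreasing sequence in $[0,1]$. Let $a^{[i]}$ and $b^{[i]}$ be obtained by setting the entries after the $i$-th equal to zero. Define
$$\pi_j=b_{j-1}-b_j,\qquad\bar a_j=\frac1n\sum_{i=j-n}^{j-1}a_i,\qquad d_j=2a_j-\bar a_j\in[-R,R],$$
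$$\chi(t)=\min\{1,e^{nt}\},\qquad\psi(t,s)=\frac1n\min\{s\chi(t),s\}+\frac1n\min\{(t+2\tau)^+,\tau\},$$
and
$$F(a,b)=\sum_{j=1}^m\Big[-2\pi_ja_j+\int_{-R}^{d_j}\min\{\pi_j,\psi(t,b_j)\}\,dt-5\tau b_j^+-2Rb_j^-\Big].$$

The function $\psi$ is continuous, nondecreasing in $t$ and concave in $s$. Hence $F$ is convex and $C^1$ in $a$, and concave in $b$. For admissible $b$, we have $\sum\pi_j=1$ and $\sum|\pi_j|\le2$.

The first term of $F$ is a bilinear chain, which reveals one coordinate per call. The integral replaces $2a_j$ by the average $\bar a_j$ at all but $O(n\log n)$ indices. This keeps the Hölder constant small.

**Lemma 3.3.** *The function $F$ has the following properties.*

- *(i) If $b_j=0$ for $j\ge i$, then $F(a,b)=F(a^{[i]},b)$ for all $a$.*
- *(ii) If $a$ is admissible and $a=a^{[i]}$, then $F(a,b)\le F(a,b^{[i]})$ for all $b$.*
- *(iii) Let $a,b$ be admissible. If all entries of $a$ are within $\eta$ of $1$, then $F(a,b)\le-3/4$. If all entries of $b$ are within $\eta$ of $1$ and $a_m=0$, then $F(a,b)\ge-1/4$.*
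- *(iv) From $\ell_p$ to $\ell_q$, the gradient $\nabla_aF$ is $\nu$-Hölder with constant $L=c(n\log n)^\beta$. This holds as a function of $a$ when $b$ is admissible, and as a function of admissible $b$ when $a$ is admissible.*

*Proof.* (i) Since $\psi(t,0)\ge0$, the terms with $j>i$ vanish. The other terms involve only $a_1,\dots,a_i$.

(ii) Set $b_{m-1},\dots,b_{i+1}$ equal to zero one at a time. When $s=b_j$ is removed, we have $b_{j+1}=a_j=a_{j+1}=0$ and $d_j,d_{j+1}\le\eta$. Now
$$\min\{b_{j-1}-s,\psi(t,s)\}\le\min\{b_{j-1},\psi(t,0)\}+s^-+s^+\chi(t)/n.$$
So the $j$-th integral decreases by at most $2Rs^-+2\tau s^+$. The next integral is at most $3\tau s^+$, because $\psi(t,0)=0$ for $t\le-2\tau$, and it becomes zero. The penalty $5\tau s^++2Rs^-$ disappears. Hence $F$ does not decrease.

(iii) In the first case $d_j>0$, and the $j$-th integral is at most $\tau b_j^++2\tau\pi_j^++d_j\pi_j$. Thus
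$$F\le-\sum_j\pi_j\bar a_j+4\tau\le-1+2\eta+4\tau\le-3/4.$$
In the second case $|\pi_j|\le2\eta$ for $j<m$, and every integrand is at least $-2\eta$. Thus
$$F\ge-8m\eta-4mR\eta-10m\tau\ge-1/4.$$

(iv) Let $\mathcal A$ be the linear part of $a\mapsto\bar a$. Both $\mathcal A$ and $\mathcal A^{\mathsf T}$ are contractions on every $\ell_r$. We have
$$\nabla_aF=-\mathcal A^{\mathsf T}\pi-(2I-\mathcal A^{\mathsf T})v,\qquad v_j=\big(\pi_j-\psi(d_j,b_j)\big)^+,$$
and $(\mathcal A^{\mathsf T}\pi)_i=(b_i-b_{i+n})/n$. In particular, $\|\nabla_aF\|_1\le c$ for admissible $b$.

Let $\delta$ denote a difference in either of the two situations of (iv). We claim that, for $1\le r\le p$ and $\theta=1/r-1/p$,
$$\|\delta\nabla_aF\|_r\le c(n\log n)^\theta\big(\|\delta a\|_p+\|\delta b\|_p\big).\tag{3.4}$$

First let $a$ vary. For almost every $t$ with $\psi(t,b_j)<\pi_j$,
$$\partial_t\psi(t,b_j)\le b_j^+\chi(t)+\frac1n\le\kappa_j:=\min\{2,n\pi_j^+\}+\frac1n.$$
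Hence $|\delta v_j|\le\kappa_j|\delta d_j|$. Since $\max\kappa_j\le3$ and $\sum\kappa_j\le3n$, we have $\|\kappa\|_{1/\theta}\le3n^\theta$. Hölder's inequality gives (3.4).

Next we show that $v$ has at most $cn\log n$ nonzero entries when $a$ and $b$ are admissible. Let $a^0,b^0$ be the nearby nonincreasing sequences, extended by the same conventions.

- If $d_j<-\tau$, then $2(a^0_j+\tau/2)\le a^0_{j-n}+\tau/2$. This happens at most $c\log n$ times in each residue class modulo $n$.
- If $d_j\ge-\tau$, then $\psi(d_j,b_j)\ge\tau/n+b_j^0/(2n)-\eta$. So $v_j>0$ forces $b^0_{j-1}+\tau\ge(1+\frac1{2n})(b^0_j+\tau)$. This happens at most $cn\log n$ times.

When $b$ varies, $\delta v$ therefore has at most $cn\log n$ nonzero entries, and $\|\delta v\|_p\le3\|\delta b\|_p$. Also, since $m\le n^2$,
$$\|\mathcal A^{\mathsf T}\delta\pi\|_r\le\frac{2m^\theta}n\|\delta b\|_p\le2n^\theta\|\delta b\|_p.$$
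This proves (3.4).

If $\nu\ge1/(p-1)$, take $1/r=1-1/(p\nu)$. Then $r\le p$ and $\theta\nu=\beta$, and (iv) follows from $\|\cdot\|_q\le\|\cdot\|_1^{1-\nu}\|\cdot\|_r^\nu$. For smaller $\nu$, use the case $\nu=1/(p-1)$ and the boundedness of $\nabla_aF$. □

**Theorem 3.2.** *Let $2\le p<\infty$, $0<\nu\le1$ and $N\ge2$. There are a finite-dimensional subspace $X=Y$ of $L_p(0,1)$ and a polytope $C=M$ with the following property. For every method making $N$ calls, some $K$ in Setting 1, with $\varphi=0$, forces*
$$\operatorname{Gap}(\hat x,\hat u)\ge cN^{-\alpha}(\log N)^{-\beta}.$$

*Proof.* We use a resisting oracle in the sense of [13].

**Step 1.** We define the space and the instances.

Take a rooted tree of depth $m$ in which every nonleaf node has $2m\eta^{-2}$ children. Let $\mathcal H_j$ be the Euclidean space with orthonormal basis $(\mathbf e_v)$ indexed by the nodes at level $j$. Let $X=Y=\bigoplus_{j=1}^m\mathcal H_j$, with
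$$\|x\|^p=\frac1m\sum_j\|x^{(j)}\|^p.$$
This space embeds isometrically in $L_p(0,1)$. Let $C=M$ be the convex hull of $0$ and the indicators of the full branches. Along each branch, the coordinates of a point of $C$ are nonincreasing and lie in $[0,1]$.

We shall choose a branch $v_1,\dots,v_m$ and vectors $\omega_j\in\mathcal H_j$ with $\|\omega_j\|\le1$ and $\|\omega_j-\mathbf e_{v_j}\|\le\eta$. Put
$$a_j(x)=\langle\omega_j,x^{(j)}\rangle,\qquad b_j(u)=\langle\omega_j,u^{(j)}\rangle\quad(j<m),$$
$$K(x,u)=\frac{F(a(x),b(u))}{L\,m^{(1+\nu)/p}}.$$
Feasible points give admissible sequences. The maps $a$ and $b$ have norm at most $m^{1/p}$ into $\ell_p$. By Lemma 3.3(iv), $K$ belongs to Setting 1.

**Step 2.** We choose the branch.

When call $i$ is submitted, let $P$ be the orthogonal projection of $\mathcal H_i$ onto the span of the $i$-th components of all points submitted or returned so far. Its rank is at most $2m$, so $\sum_v\|P\mathbf e_v\|^2\le2m$. Hence some child $v_i$ of $v_{i-1}$ satisfies $\|P\mathbf e_{v_i}\|\le\eta$, where $v_0$ is the root. Set
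$$\omega_i=\mathbf e_{v_i}-P\mathbf e_{v_i}.$$
Answer the call using $K_i$, which is defined like $K$ but with $a^{[i]}$ and $b^{[i]}$. After the last call, choose $\omega_m$ in the same way, including $\hat x$ among the points.

These answers are correct for the final $K$. For a call of kind (a), we have $b_j(u)=0$ for $j\ge i$. So $K(\cdot,u)=K_i(\cdot,u)$ by Lemma 3.3(i).

For a call of kind (b), Lemma 3.3(ii) gives $K(x,\cdot)\le K_i(x,\cdot)$. Equality holds at the returned point $u$, because $b_j(u)=0$ for $j>i$. So $u$ also maximizes $K(x,\cdot)-h$.

**Step 3.** We bound the gap.

Let $w$ be the indicator of the chosen branch. Since $a_m(\hat x)=0$, Lemma 3.3(iii) gives
$$\operatorname{Gap}(\hat x,\hat u)\ge K(\hat x,w)-K(w,\hat u)\ge\frac1{2Lm^{(1+\nu)/p}}\ge cN^{-\alpha}(\log N)^{-\beta}.\qquad\square$$

The coupling just constructed is not differentiable in $u$. For $\nu=1$, the next result shows that smoothness in $u$ can improve the exponent by at most $1/p$.

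**Proposition 3.1.** *Let $\nu=1$, and restrict Setting 1 to functions $K$ that are $C^\infty$ and affine in $u$. Then Theorem 3.2 holds with the bound $cN^{-1/2-2/p}/\log N$, even if calls of kind (b) return the whole function $K(x,\cdot)$.*

*Proof.* Put $\rho=1-1/n$, and replace $F$ by
$$\tilde F(a,b)=\frac1n\sum_{j=1}^m\pi_j\log Z_j,\qquad Z_j=S_j+\rho^je^{-2na_j},\qquad S_j=\frac1n\sum_{i=1}^j\rho^{i-1}e^{-na_i}.$$

Property (i) is clear. If $a_j=a_{j+1}=0$, then $Z_{j+1}=Z_j$, so (ii) holds with equality.

For (iii), note that $|\frac1n\log Z_j|\le3$ for admissible $a$. In the first case of (iii), $\frac1n\log Z_j\le-1+\eta$ for every $j$. In the second, $\frac1n\log Z_m\ge\frac mn\log\rho\ge-1/32$. All other contributions are $O(m\eta)$.

We prove (iv) with $L=cn\log n$, even from $\ell_\infty$ to $\ell_1$. The function $\frac1n\log Z_j$ is convex, and its Hessian has norm at most $4n$. This handles the dependence on $a$.

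For the dependence on $b$, let $a$ be admissible. Put $s_j=1-S_{j-1}/S_j$, with $S_0=0$, and
$$\theta_j=\rho^je^{-2na_j}/Z_j\le ne^{-na_j}s_j.$$
The gradients of $\frac1n\log S_j$ and $\frac1n\log S_{j-1}$ differ by at most $2s_j$ in $\ell_1$. Those of $\frac1n\log Z_j$ and $\frac1n\log S_j$ differ by at most $3\theta_j$. Summation by parts therefore bounds the Lipschitz constant in $b$ by $\sum(2s_j+6\theta_j)$.

Now $\sum s_j\le1+\log(S_m/S_1)\le cn$. Before the first index $i$ with $e^{-na_i}>1/n$, we have $\theta_j\le s_j$. From that index on, $\theta_j\le2ns_j$. Since $S_i\ge\rho^{i-1}/n^2$ and $S_m-S_i\le2\rho^i$,
$$\sum_{j\ge i}s_j\le1+\log(1+2n^2).$$
This proves (iv).

Finally, for admissible $b$ we have $\pi_j\ge-2\eta$. So adding $8mn\eta\sum_j\|x^{(j)}\|^2$ to $\tilde F(a(x),b(u))$ makes it convex in $x$. The added term does not depend on the branch, is at most $1/4$ on $C$, and has a 1-Lipschitz gradient. The proof of Theorem 3.2 now applies. □

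### 3.3. Split equality equilibrium problems

**Setting 3.**

1. $E_1,E_2$ are closed subspaces of $L_p$ spaces, $2\le p<\infty$, and $E_3$ is a Hilbert space. The mappings $A:E_1\to E_3$ and $B:E_2\to E_3$ are bounded and linear.
2. $C_i\subset E_i$ is nonempty, bounded, closed and convex, and $\varphi_i:C_i\to\mathbb R$ is convex and lower semicontinuous.
3. $f_i:E_i\times E_i\to\mathbb R$ satisfies $f_i(x,y)+f_i(y,x)=0$. It is convex and differentiable in $y$, and $\nabla_yf_i$ is $\nu$-Hölder in $(x,y)$ on bounded sets.

Let $\Omega$ be the set of pairs $(x^1,x^2)$ such that $Ax^1=Bx^2$ and each $x^i$ solves (1.1) for $(C_i,f_i,\varphi_i)$. On $C_1\times C_2$, define
$$\mathcal R(x)=\|Ax^1-Bx^2\|+\sum_{i=1}^2\sup_{y\in C_i}\big[f_i(y,x^i)+\varphi_i(x^i)-\varphi_i(y)\big].$$
This residual is nonnegative, convex and lower semicontinuous, and it vanishes exactly on $\Omega$.

**Corollary 3.1.** *In Setting 3, assume $\Omega\ne\emptyset$. Then $N$ iterations of Algorithm 3.1 give a point with $\mathcal R=O(N^{-\alpha})$. If $N^{-\alpha}(\log N)\|x\|^p$ is added to $\varphi$, the outputs $\hat x_N$ of the runs of length $N$ satisfy $\mathcal R(\hat x_N)=O(N^{-\alpha}\log N)$. They converge strongly to the element $x^\dagger$ of $\Omega$ of least norm in $E_1\oplus_pE_2$.*

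*Proof.* Take $\varphi(x)=\varphi_1(x^1)+\varphi_2(x^2)$. For $u=(y^1,y^2,e)$ with $y^i\in C_i$ and $\|e\|\le1$, put
$$K(x,u)=\langle e,Ax^1-Bx^2\rangle+\sum_i\big[f_i(y^i,x^i)-\varphi_i(y^i)\big].$$
After translation and scaling, this is an instance of Setting 1, and $\mathcal R=\varphi+\sup_uK(\cdot,u)$. The first claim follows from Theorem 3.1.

The bound in that theorem does not depend on $\varphi$. Hence, with $\mu_N=N^{-\alpha}\log N$,
$$\mathcal R(\hat x_N)+\mu_N\|\hat x_N\|^p\le\mu_N\|x^\dagger\|^p+O(N^{-\alpha}).$$
This gives the residual bound and $\limsup\|\hat x_N\|\le\|x^\dagger\|$. Every weak cluster point therefore equals $x^\dagger$, and uniform convexity gives strong convergence. □

**Remark 3.1.** A bounded linear monotone operator $U$ can be included in $f_i$ through the skew-symmetric term $\frac12\langle Ux+Uy,y-x\rangle$. The general monotone operators and the fixed point constraints of [3] are not covered here.

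## 4. The conclusion

For the class in Setting 1, the cost of passing from Hilbert space to $L_p$ is determined up to a logarithm. If the gradient is no more regular than $J_p^{-1}$, the rate $N^{-(1+\nu)/p}$ given by uniform convexity is optimal. Above that threshold, a faster method exists. For Lipschitz gradients the optimal exponent is $1/2+1/p$, which stays above $1/2$ for every $p$.

The upper bound holds in every subspace of $L_p$, including $\ell_p$ and $W_p^m(\Omega)$. The lower bound is a worst case over subspaces and feasible sets, and it concerns deterministic methods with feasible calls. We have not determined the rate for randomized methods, nor for the narrower class of bifunctions in Setting 3.
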